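# Sparsity Thresholds for Clustering Multilayer Networks with Groupwise Subspaces of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ random dot product graphs on the same $n$ nodes. The layers form groups, each group has its own $K$-dimensional latent subspace, and each layer has its own loading matrix. For $K\le\sqrt n$, we determine up to constant factors the minimax sparsity at which the layers can be clustered. The threshold has four regimes, in which it scales as $L^{-1/4}$, $L^{-1}$, $L^{-1/2}$ and $L^0$. Perfect clustering costs at most a further factor $\log^2 n$. We also give a polynomial-time algorithm and a low-degree lower bound that match up to logarithmic factors. A statistical–computational gap appears only when $K^{2/3}\ll L\ll n^2$. For smaller $L$, counting four-cycles clusters the layers perfectly even though no method can estimate the subspaces that define the groups.

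**Keywords:** Multilayer network, random dot product graph, clustering, minimax lower bound, low-degree polynomials.

## 1. Introduction

In the diverse multiplex (DIMPLE) model [14, 15, 16], a label function $s:[L]\to[M]$ divides the layers of a network into $M$ groups. Layer $l$ has the probability matrix
$$P^{(l)}=\rho\,\big[a_l1_n1_n^T+X^{(m)}B_l(X^{(m)})^T\big],\qquad m=s(l),\quad X^{(m)}\in\mathbb R^{n\times K}.\tag{1.1}$$
The observed tensor $\mathbf A$ has symmetric layers $A^{(l)}$. Given the matrices $P^{(l)}$, its entries with $i<j$ are independent. The entry $A^{(l)}(i,j)$ equals $\operatorname{sign}P^{(l)}(i,j)$ with probability $|P^{(l)}(i,j)|$ and is zero otherwise. We have added an intercept $a_l$, which plays the role of the constant direction in a block model and is removed by the centering step of [14]. The goal is to recover $s$.

Pensky [14] gives conditions for perfect clustering. For fixed $M$, and up to logarithms, they are
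$$\rho\,n\,(n\wedge L)\gg K^3,\qquad \rho\,n\sqrt L\gg1,\qquad K\ll\sqrt n.\tag{1.2}$$
We ask how far such conditions can be improved, jointly in $n$, $L$ and $K$. Define
$$\rho_1=\frac{K^{3/2}}{nL^{1/4}},\quad \rho_2=\frac{K^2}{nL},\quad \rho_3=\frac{K^{5/2}}{n^{3/2}L^{1/2}},\quad \rho_4=\frac{K^2}{n^2},\quad \rho_5=\frac{K^2}{n\sqrt L}.$$
We show that the statistical threshold and the low-degree computational threshold are
$$\rho_{\rm stat}=\begin{cases}\rho_1,&L\le K^{2/3},\\ \rho_2,&K^{2/3}\le L\le n/K,\\ \rho_3,&n/K\le L\le nK,\\ \rho_4,&L\ge nK,\end{cases}\qquad\quad
\rho_{\rm comp}=\begin{cases}\rho_1,&L\le K^2,\\ \rho_5,&K^2\le L\le n^2,\\ \rho_4,&L\ge n^2.\end{cases}$$

### 1.1. Existing results and our contributions

#### 1.1.1. Previous results for the DIMPLE model

The methods of [15, 16] embed each layer separately, while [14] pools the layers through a Tucker decomposition. The paper [14] proves no lower bound. It compares (1.2) with the bound of Lei, Zhang and Zhu [7], which concerns two communities shared by all layers.

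Although $K$ appears in (1.2), the assumptions of [14] keep it bounded. The latent positions lie in the unit ball, so their covariance has trace at most one, yet its eigenvalues are bounded below by a constant. We take the eigenvalues to be of order $1/K$, which changes nothing when $K$ is fixed.

**Our main contribution** is a pair of matching bounds for growing $K$. With this normalization, (1.2) can be relaxed in polynomial time by a factor $(K^2/L)^{3/4}$ when $L\le K^2$, and by a factor $K$ when $L\ge n^2$. In between, (1.2) can lie inside the hard region. For example, if $L=n$ and $K=n^{1/4}$, then (1.2) reads $\rho\gg n^{-5/4}$, while $\rho_{\rm stat}=n^{-11/8}$ and $\rho_{\rm comp}=n^{-1}$.

Our algorithms need no analogue of Assumption A5 of [14], which restricts the variability of the loadings. They also avoid the scalar products of rows of the layer factor $W$. Contrary to Lemma 3(b) of [14], those products can vanish within a group, as they do when its loadings take two linearly independent values. We use no result of [14].

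#### 1.1.2. Relation to mixtures and common subspaces

Optimal clustering is studied in [10, 11] when all matrices in a group have the same mean, and optimal estimation of a common subspace is studied in [1]. Low-degree bounds for clustering Gaussian mixtures appear in [3]. In our least favorable networks, averaging over the loadings gives every group the same mean. For vector data, hollowed Gram matrices are known to cluster the rows even when the column structure cannot be recovered [13].

Our polynomial-time method combines hollowing, the squared layers of Lei and Lin [6], and the semidefinite argument of Guédon and Vershynin [4]. **Our contribution** is to show when this combination is optimal, and to attain the remaining three statistical regimes without logarithmic loss.

#### 1.1.3. Relation to high-dimensional geometric graphs

In a single graph, short cycles detect high-dimensional latent geometry [2, 8], even in dimensions where estimation is impossible [12]. **Our contribution** is the threshold for a different task. Indistinguishability from an Erdős–Rényi network is too much to ask for here. We instead bound the divergence from that network by a small multiple of $L$, which suffices to hide the labels.

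### 1.2. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_1$ for the spectral, Frobenius, maximal row and entrywise $\ell_1$ norms. Also, $\|G\|_{\infty\to1}=\max x^TGy$ over sign vectors $x,y$. The set of $p\times h$ matrices with orthonormal columns is $\mathcal O_{p,h}$, and $\mathcal I$ denotes mutual information. Constants $c,C,c_1,C_1,C_2$ depend only on $M$ and on $c_0,\tau_0$ below. Throughout,
$$d=n\rho/K,\qquad N=nd,\qquad \kappa=d+K^2/n,\qquad J=\frac{N^2}{K^2+N}=\frac{nd^2}{\kappa}.$$

## 2. The DIMPLE model with growing dimension

### 2.1. Assumptions

Fix $M\ge2$, $c_0\in(0,1/M]$ and $\tau_0<\infty$.

**A1.** The labels $s(l)$ are i.i.d. and take each value with probability at least $c_0$.

**A2.** The matrices $X^{(m)}$ are independent of each other and of $(s,(a_l,B_l)_l)$. The rows of $X^{(m)}$ are i.i.d. in the unit ball. Their covariance $\Sigma^{(m)}$ has eigenvalues in $[c_0/K,\,1/(c_0K)]$.

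**A3.** One has $\rho\le1/2$ and $|a_l|\le1$, and $B_l$ is symmetric with singular values in $[c_0,1]$. Otherwise the pairs $(a_l,B_l)$ are arbitrary. They may be random and may depend on $s$.

**A4.** One has $K\le\sqrt n$ and $L\le n^{\tau_0}$.

The algorithms take $M,K,\rho,c_0$ as known.

### 2.2. Two least favorable networks

Both examples are binary networks that satisfy A1–A3, with uniform labels and $a_l=1$.

**Example 1.** Let $K=2k$. Each row of each $X^{(m)}$ equals $(u,0)$ or $(0,u)$ with equal probabilities, where $u$ is uniform on $\{\pm k^{-1/2}\}^k$. We call this choice the *side* of the node in group $m$. Let
$$B_l=\begin{pmatrix}0&O_l\\O_l^T&0\end{pmatrix},$$
where the $O_l$ are independent Haar orthogonal matrices.

**Example 2.** The rows of $X^{(m)}$ are uniform on $\{\pm K^{-1/2}\}^K$, and $B_l=\frac12\operatorname{diag}(b_{l1},\dots,b_{lK})$ with independent random signs $b_{lk}$.

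## 3. Clustering techniques

Our algorithms decide whether two given layers $l_1,l_2$ belong to the same group. Let $\mathcal L$ and $\mathcal L'$ be the remaining layers with even and odd indices, respectively.

We center the data in a way that preserves independence. Let $p=\lfloor n/6\rfloor$, and form three disjoint blocks $a=0,1,2$, each consisting of $p$ disjoint pairs $\{i,i'\}$ of nodes. Let $\Delta_a\in\mathbb R^{p\times n}$ have the rows $(e_i-e_{i'})^T/2$, and put $Y_l^{ab}=\Delta_aA^{(l)}\Delta_b^T$ for $a\ne b$. For a triple $\mathbf Z=(Z_0,Z_1,Z_2)$ of matrices in $\mathcal O_{p,h}$, define
$$S_{l,a}=Z_a^TY_l^{a0}Z_0,\qquad a=1,2.$$

### 3.1. Clustering by four-cycles

We use the features $F_l=S_{l,1}S_{l,2}^T/(\sqrt K d^2)$. If $Z_a=I_p$, then $\langle F_l,F_{l'}\rangle$ is a signed count of four-cycles with two consecutive edges in each layer. The loadings enter through their squares, so the expected count is positive within a group. The constant $c_1$ below is fixed in Section 6.3.

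> **Algorithm 1 (polynomial time).**
> 1. If $L\le K^2$, set $Z_a=I_p$. Otherwise, let $Z_a$ consist of the $MK$ leading left singular vectors of $\sum_{l\in\mathcal L'}Y_l^{ab}Y_l^{bc}$, where $\{a,b,c\}=\{0,1,2\}$.
> 2. Let $G$ be the Gram matrix of $(F_l)_{l\in\mathcal L}$ with its diagonal set to zero.
> 3. Let $\widehat\Gamma$ maximize $\langle G-\frac{c_1}2 11^T,\Gamma\rangle$ over positive semidefinite $\Gamma$ with unit diagonal and nonnegative entries.
> 4. For $i=1,2$ and $j\in\mathcal L$, compute $t_i(j)=L^{-1}\sum_{l\in\mathcal L}\widehat\Gamma(j,l)\langle F_{l_i},F_l\rangle$.
> 5. Answer "same" if $t_1(j)\wedge t_2(j)>c_1^2/2$ for at least $c_1L/2$ indices $j$.

### 3.2. Clustering by search over subspaces

Fix a small $\gamma>0$. Let $\mathcal N$ be a $\gamma$-net, in spectral norm, of
$$\{Z\in\mathcal O_{p,K}:\ \|Z\|_{2,\infty}^2\le C_2K/n\},$$
contained in this set and of size at most $(3/\gamma)^{pK}$. Here $C_2$ is the constant in (6.7). For $\mathbf Z\in\mathcal N^3$, define
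$$\Phi_l(\mathbf Z)=\frac{\langle S_{l,1},S_{l,2}\rangle}{Kd^2}\;\mathbf 1\Big\{\|S_{l,1}\|\le\frac\kappa\gamma,\ \ \|S_{l,1}\|_F^2\le\frac{Kd\kappa}\gamma\Big\}.\tag{3.1}$$
The truncation removes the heavy upper tail caused by sparse data.

> **Algorithm 2 (exhaustive search).**
> 1. Choose $\mathbf Z^1,\dots,\mathbf Z^M\in\mathcal N^3$ to maximize $\sum_{l\in\mathcal L}\max_m\Phi_l(\mathbf Z^m)$.
> 2. For $l\in\{l_1,l_2\}$, let $y=\operatorname{vec}(Y_l^{10})$. Assign $l$ to the index $m$ that maximizes $\sum_{\alpha\ne\beta}\Pi^m_{\alpha\beta}y_\alpha y_\beta$, where $\Pi^m=Z_0^m(Z_0^m)^T\otimes Z_1^m(Z_1^m)^T$.
> 3. Answer "same" if the two assignments agree.

## 4. Theoretical analysis

### 4.1. Error measure and the statistical threshold

Let $R$ be the probability that a procedure decides wrongly whether $s(l_1)=s(l_2)$, for a fixed pair $l_1\ne l_2$. With uniform labels, the best rule that ignores the data has $R=1/M$.

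**Theorem 1.** *Consider Example 1 under A4, with $n$ large enough. If $\delta=\rho/\rho_{\rm stat}\le c$, then*
$$\mathcal I(s;\mathbf A)\le C(1+\delta^2L).$$
*Consequently, for every procedure and every pair of layers, $R\ge 1/M-C(\delta+L^{-1/2})$.*

**Theorem 2.** *Let A1–A4 hold, where $K\le\sqrt n$ may be relaxed to $K\le n^{2/3}$. For every $\epsilon>0$ there are constants $C_*$ and $\gamma$ such that, for $n,L\ge C_*$ and every pair of layers, $R\le\epsilon$ in each of the following cases:*

*(a) Algorithm 1 is used, $L\le K^2$ and $\rho\ge C_*\rho_1$;*

*(b) Algorithm 1 is used, $L>K^2$ and $\rho\ge C_*(\rho_5\log n+\rho_4)$;*

*(c) Algorithm 2 is used and $\rho\ge C_*(\rho_2+\rho_3+\rho_4)$.*

For $L\ge K^{2/3}$, one has $\rho_{\rm stat}=\max(\rho_2,\rho_3,\rho_4)$. Hence, for even $K$, Theorems 1 and 2 identify $\rho_{\rm stat}$ as the minimax threshold up to constant factors.

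**Corollary 1.** *Let A1–A4 hold with $n,L\ge C$. If $\rho\ge C\rho_{\rm stat}\log^2n$, then $s$ can be recovered exactly, up to a permutation of labels, with probability at least $1-2/L$. If $\rho\ge C\rho_{\rm comp}\log^2n$, this can be done in polynomial time.*

**Proposition 1.** *In Example 1, every rank $K$ orthogonal projection $\widehat\Pi$ computed from $\mathbf A$ satisfies*
$$\mathbb E\,\frac{\|\widehat\Pi X^{(1)}\|_F^2}{\|X^{(1)}\|_F^2}\le\frac{2K}n+\frac{8\rho}{\rho_2}.$$

Thus, if $L\to\infty$ and $\rho_1\log^2n\ll\rho\ll\rho_2$, all layers are clustered correctly in polynomial time, while every estimate of a group's subspace is asymptotically orthogonal to it. This range is nonempty when $L\ll K^{2/3}(\log n)^{-8/3}$.

### 4.2. The computational threshold

**Theorem 3.** *Consider Example 2 under A4, with $L\le n^2$, and let $x=\mathbf 1\{s(1)=s(2)\}-1/M$. If $D\ge2$ and $\rho\le D^{-C}\rho_{\rm comp}$, then every polynomial $f$ of degree at most $D$ satisfies*
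$$\mathbb E\,(f(\mathbf A)-x)^2\ge\operatorname{Var}(x)-1/L.$$

A polylogarithmic factor below $\rho_{\rm comp}$, polynomials of polylogarithmic degree are therefore asymptotically no better than a constant. For $L\ge n^2$, the two thresholds coincide and Theorem 1 applies.

## 5. Discussion

Each statistical regime has its own cause. Given the subspaces, one layer carries information of order $J$. This is of order $N$ when the layer's $K^2$ loadings can be estimated, and $N^2/K^2$ when they cannot. Labelling one layer requires $J\gtrsim1$, which gives $\rho_4$. Learning $nK$ subspace parameters requires $LJ\gtrsim nK$, which gives $\rho_2$ and $\rho_3$. Four-cycles bypass the subspaces altogether, which gives $\rho_1$.

In particular, up to logarithms and in the low-degree sense, efficient clustering of layers with bounded average degree takes $L\asymp K^4$ layers.

The results have several limits. Both lower bounds use a nonzero intercept, so subclasses such as signed networks with $a_l=0$ may be easier. Theorem 3 concerns polynomials, and is only evidence about general efficient algorithms. We have not determined the exact logarithmic factor for perfect clustering, or the thresholds for $K>\sqrt n$.

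## 6. Supplementary Material

### 6.1. Supplementary inequalities

Call a vector $\xi$ $\sigma^2$-sub-Gaussian if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Writing $e^{\|z\|^2/2}=\mathbb Ee^{\langle g,z\rangle}$ with a standard Gaussian $g$ gives
$$\mathbb Ee^{\|H\xi\|^2/2}\le\det(I-\sigma^2H^TH)^{-1/2}\le e^{\sigma^2\|H\|_F^2}\quad\text{if }\sigma^2\|H\|^2\le\tfrac12.\tag{6.1}$$
Hence, for an independent copy $\xi'$,
$$\mathbb Ee^{\xi^TH\xi'}\le\det(I-\sigma^4H^TH)^{-1/2}\le e^{\sigma^4\|H\|_F^2}\quad\text{if }\sigma^4\|H\|^2\le\tfrac12.\tag{6.2}$$

A $k\times k$ Haar matrix $O$ is $(C/k)$-sub-Gaussian. Indeed, if $O$ is the polar factor of a standard Gaussian matrix $G$, then $\mathbb E[G\mid O]=\beta_kO$ with $\beta_k\ge c\sqrt k$, and Jensen's inequality applies.

For a vector $\xi$ of independent signs, the proof of the Hanson–Wright inequality [17] gives
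$$\mathbb E\exp|\xi^TH\xi-\operatorname{tr}H|\le2\exp(C\|H\|_F^2)\quad\text{if }\|H\|\le c.\tag{6.3}$$

### 6.2. Proofs of the statistical lower bounds

**Proof of Theorem 1.** Fix the sides. In each group, let $U\in\mathbb R^{n_1\times k}$ and $V\in\mathbb R^{n_2\times k}$ collect the latent vectors $u_i$ and $v_j$ of the two sides. Call such a matrix *regular* if its squared spectral norm is at most $C_1n/k$. This has probability at least $1-e^{-n}$ [20, Theorem 4.4.5].

Let $\mathbb Q$ be the law under which all edges are independent Bernoulli$(\rho)$. Let $\mathbb P_\ell$ be the law of $\ell\le L$ layers of one group, given the sides and given that $U,V$ are regular. We will show that
$$\mathrm{KL}(\mathbb P_\ell\,\|\,\mathbb Q)\le C(1+\delta^2L).\tag{6.4}$$

This implies the theorem. The sides, and the event that all $2M$ matrices are regular, are independent of $s$. Conditioning on them can therefore only increase $\mathcal I(s;\mathbf A)$. The irregular event contributes at most $2Me^{-n}L\log M\le C$. On the regular event, the groups are independent given $s$, so the information is at most $M$ times the bound (6.4). Since the labels are independent and the layers are exchangeable,
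$$\mathcal I\big((s(l_1),s(l_2));\mathbf A\big)\le\mathcal I(s;\mathbf A)/\lfloor L/2\rfloor.$$
Pinsker's inequality then gives the bound on $R$.

To prove (6.4), put $\lambda=\rho/(1-\rho)\le2\rho$ and $\theta_{ijl}=u_i^TO_lv_j$. Primes denote an independent replica. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$\mathrm{KL}\le\log\mathcal Z,\qquad\mathcal Z=\mathbb E\prod_{i,j,l}(1+\lambda\theta_{ijl}\theta'_{ijl}).$$
By convexity of KL, we may *reveal* some of the variables. They are then shared by the two replicas, and $\log\mathcal Z$ is averaged over them. Also, for a nonnegative integrand, dropping the regularity conditioning on some matrices costs at most a factor 2.

*Case 1: $L\le n/K$.* Here $\rho_{\rm stat}=\rho_1\wedge\rho_2$, so
$$Ld/K\le\delta,\qquad Ld^4/K^2\le\delta^4.\tag{6.5}$$
Reveal the $O_l$, and drop the conditioning on $U,U'$. Write $z_{i\alpha}=\lambda\theta_{ijl}\theta'_{ijl}$ for $\alpha=(j,l)$. Every monomial in the $z_{i\alpha}$ has nonnegative expectation, because the replicas are i.i.d. Moreover, $\prod_\alpha(1+z_{i\alpha})$ is dominated, coefficient by coefficient, by
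$$\exp\Big(\sum_\alpha z_{i\alpha}\Big)-\frac12\sum_\alpha z_{i\alpha}^2.$$
Multiply over $i$ and integrate the independent pairs $(u_i,u_i')$. This yields $\mathcal Z\le2\,\mathbb E\psi^{n_1}$, where
$$\psi=\mathbb E_{u,u'}e^{\lambda u^TSu'}-\frac\eta2,\qquad S=\sum_lO_lV^TV'O_l^T,\qquad\eta=\frac{\lambda^2\ell n_2}{k^2}.$$
By (6.5) and A4, $\eta\le CLd^2/n\le C\delta^2\le1$. In particular, $\psi>0$.

By regularity, the eigenvalues of $\lambda^2k^{-2}S^TS$ are at most $C(Ld/K)^2\le1/2$. Let $t$ be their sum. By (6.2) and the bound $-\log(1-y)\le y+y^2$ on $[0,1/2]$, the first term $\psi_0$ of $\psi$ satisfies
$$\log\psi_0\le\tfrac12\,[t+t(t\wedge1)]\le t.$$
Therefore $1/\psi_0\ge1-t$, and
$$\log\psi\le\log\psi_0-\frac\eta{2\psi_0}\le\tfrac12\,[t-\eta+t(t\wedge1)+\eta t]\le2|t-\eta|+\eta^2.$$
Since $K^2\le n$, we have $n\eta^2\le CL^2d^4/K^2\le C\delta^4L$. With $\beta=2n\lambda^2/k^2\le Cd^2/n$, it follows that
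$$\mathcal Z\le2e^{C\delta^4L}\,\mathbb E\exp\big(\beta\,\big|\|S\|_F^2-\ell n_2\big|\big).\tag{6.6}$$

Now fix a regular $V'$ and drop the conditioning on $V$. Then $\xi=\sqrt k\operatorname{vec}(V)$ consists of independent signs. The linear map $\xi\mapsto V^TV'$ has squared norm at most $C_1n/k^2$. Also, $\operatorname{vec}S=\mathcal T\operatorname{vec}(V^TV')$ with $\mathcal T=\sum_lO_l\otimes O_l$. Hence $\beta\|S\|_F^2=\xi^TH\xi$, where
$$\|H\|\le C(Ld/K)^2\le C\delta^2,\qquad\|H\|_F^2\le Cd^4K^{-4}\|\mathcal T^T\mathcal T\|_F^2.$$
Direct calculation gives
$$\mathbb E_V\|S\|_F^2=\ell n_2+k^{-1}\langle\Omega,V'^TV'\rangle,\qquad\Omega=\sum_{l\ne l'}\operatorname{tr}(O_l^TO_{l'})\,O_l^TO_{l'}.$$
Since $\|V'^TV'\|_F\le C_1n/\sqrt k$, inequalities (6.3) and (6.6) imply
$$\log\mathcal Z\le C\big(1+\delta^4L+d^4K^{-4}\|\mathcal T^T\mathcal T\|_F^2+d^2K^{-3/2}\|\Omega\|_F\big).$$

It remains to average over the $O_l$. We have
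$$\|\mathcal T^T\mathcal T\|_F^2=\sum_{l_1,\dots,l_4}\big[\operatorname{tr}(O_{l_1}^TO_{l_2}O_{l_3}^TO_{l_4})\big]^2.$$
If some index occurs exactly once, the product is Haar and the term has mean 1. There are at most $3L^2$ other terms, each at most $k^2$. Thus $\mathbb E\|\mathcal T^T\mathcal T\|_F^2\le L^4+3L^2k^2$.

Each summand of $\Omega$ has mean $I/k$ and expected squared Frobenius norm $k$. Summands for different unordered pairs are pairwise independent. Thus $\mathbb E\|\Omega\|_F^2\le L^4/k+2L^2k$. By (6.5),
$$\mathbb E\log\mathcal Z\le C\Big[1+\delta^4L+\frac{L^4d^4}{K^4}+\frac{L^2d^4}{K^2}+\frac{L^2d^2}{K^2}+\frac{Ld^2}K\Big]\le C(1+\delta^2L).$$

*Case 2: $L>n/K$.* Now $\rho\le\delta K^3/n^2$, so $d\le\delta$. The loadings stay hidden. Let $R_U=U^TU'$ and $R_V=V^TV'$. By regularity, their spectral norms are at most $Cn/K$, and their squared Frobenius norms are at most $Cn^2/K$. Moreover,
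$$\sum_{i,j}\theta_{ijl}\theta'_{ijl}=\langle O_l,R_UO_l'R_V^T\rangle.$$
Use $1+z\le e^z$, and apply (6.2) to each pair $(O_l,O_l')$ with $H=\lambda R_V\otimes R_U$. This is allowed because $\|H\|/k\le C\rho n^2/K^3\le C\delta$. We obtain
$$\mathcal Z\le\mathbb E\exp\big(\zeta\,\|R_U\|_F^2\|R_V\|_F^2\big),\qquad\zeta=CL\rho^2/K^2.$$

If $L\ge nK$, reveal $U$ and $V$. Then $\log\mathcal Z\le CL\rho^2n^4/K^4=C\delta^2L$.

If $L<nK$, keep them hidden. For regular $U'$ and unconditioned $U$, inequality (6.1) gives
$$\mathbb E_U\exp(y\|R_U\|_F^2)\le e^{2yn}\qquad\text{for }0\le y\le cK^2/n.$$
Apply this with $y=\zeta\|R_V\|_F^2$, and then apply its analogue for $V$ with $y=2\zeta n$. Both values are at most $C\zeta n^2/K\le C\delta^2K^2/n$, since $\rho=\delta\rho_3$. Hence $\mathcal Z\le4e^{4\zeta n^2}$, and $\zeta n^2=CLd^2\le C\delta^2L$. This proves (6.4). ∎

**Proof of Proposition 1.** Write $X=X^{(1)}$, so that $\|X\|_F^2=n$. Comparing each edge with Bernoulli$(\rho)$ gives $\mathcal I(X;\mathbf A)\le L\binom n2\lambda/K\le Ln^2\rho/K$.

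Fix a rank $K$ projection $\Pi$. Given the sides, $\Pi X$ is a linear image of independent signs. The map has squared norm at most $1/k$ and squared Frobenius norm $K$. By (6.1), $\mathbb E\exp(k\|\Pi X\|_F^2/4)\le e^{kK/2}$. The Donsker–Varadhan inequality now gives
$$\frac k4\,\mathbb E\|\widehat\Pi X\|_F^2\le\frac{kK}2+\frac{Ln^2\rho}K,$$
which is the claim. ∎

### 6.3. Proofs of the upper bounds

With probability at least $1-Ce^{-cL}$, the labels are *balanced*: for every pair $l_1,l_2$, each group has at least $c_0L/4$ members in both $\mathcal L$ and $\mathcal L'$. We condition on balanced labels and on all $(a_l,B_l)$.

The rows of $X_a^m=\Delta_aX^{(m)}$ are i.i.d., centered and in the unit ball, with covariance $\Sigma^{(m)}/2$. Put $\omega=\sqrt{K\log n/n}=o(1)$. By the matrix Bernstein inequality, with probability $1-o(1)$,
$$\big\|(X_a^m)^TX_a^{m'}-\mathbf 1\{m=m'\}\,p\Sigma^{(m)}/2\big\|\le C\omega n/K\quad\text{for all }a,m,m'.$$
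Condition on such latent positions, and let a bar denote expectation. Set $U_a^m=X_a^m[(X_a^m)^TX_a^m]^{-1/2}$. For $m=s(l)$ and $m'\ne m$,
$$\begin{gathered}\bar Y_l^{ab}=U_a^mQ_l^{ab}(U_b^m)^T,\qquad\|Q_l^{ab}-Q_l\|\le C\omega d,\\ \|U_a^m\|_{2,\infty}^2\le C_2K/n,\qquad\|(U_a^m)^TU_a^{m'}\|\le C\omega.\end{gathered}\tag{6.7}$$
Here $Q_l=\frac12\rho p\,(\Sigma^{(m)})^{1/2}B_l(\Sigma^{(m)})^{1/2}$ is symmetric, with singular values in $[cd,Cd]$.

All entries of $Y_l^{10},Y_l^{20},Y_l^{12}$, $l\in[L]$, are independent and bounded by 1, with second moments at most $2\rho$. So, for fixed $\mathbf Z$, the matrices $S_{l,a}$ are independent and have covariance at most $2\rho I$ as vectors.

**Lemma 1.** *Let $F_l\in\mathbb R^q$, $l\in\mathcal L\cup\{l_1,l_2\}$, be independent, with means $\mu_l$ and covariances at most $\nu I$. Suppose that each group has at least $c_1L$ members in $\mathcal L$, and that $\|\mu_l\|\le C$. Suppose also that $\langle\mu_l,\mu_{l'}\rangle\ge c_1$ within groups and $|\langle\mu_l,\mu_{l'}\rangle|\le c_1^2/4$ between groups. If $\nu'=\nu(1+\sqrt{q/L})\le1$, then Steps 2–5 of Algorithm 1 err with probability at most $C\vartheta$, where $\vartheta=\sqrt{\nu'}+1/L$.*

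**Proof.** Let $\xi_l=F_l-\mu_l$, and let $\varepsilon_l$ be independent signs. Symmetrization and contraction [5], used as in [9], give for any bounded set $\mathcal A$ and any subset of layers
$$\mathbb E\sup_{a\in\mathcal A}\sum_l|\langle a,\xi_l\rangle|\le L\sqrt\nu\,\sup_{a\in\mathcal A}\|a\|+4\,\mathbb E\sup_{a\in\mathcal A}\Big|\Big\langle a,\sum_l\varepsilon_l\xi_l\Big\rangle\Big|.\tag{6.8}$$
We apply this three times.

First, take $\mathcal A$ to be the unit ball. Then $\Lambda=\max_{|w_l|\le1}\|\sum_{\mathcal L}w_l\xi_l\|$ satisfies $\sqrt\nu\,\mathbb E\Lambda\le4L\nu'$.

Second, split $\mathcal L$ into $\mathcal L_1$ and $\mathcal L_2$. Condition on $\mathcal L_2$, and take $\mathcal A=\{\sum_{\mathcal L_2}w_l\xi_l:|w_l|\le1\}$. The block $(\langle\xi_l,\xi_{l'}\rangle)_{\mathcal L_1\times\mathcal L_2}$ then has expected $\infty\to1$ norm at most
$$L\sqrt\nu\,\mathbb E\Lambda+4L\nu\sqrt{Lq}\le8L^2\nu'.$$
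The hollowed Gram matrix of the $\xi_l$ is four times the average of these blocks over all splits.

Third, take $\mathcal A=\{\sum_{\mathcal L}w_l\mu_l:|w_l|\le1\}$. This bounds the expected $\infty\to1$ norm of $(\langle\xi_l,\mu_{l'}\rangle)$ by $CL^2\sqrt\nu$.

The deleted diagonal contributes at most $CL$. Therefore $G^*=(\langle\mu_l,\mu_{l'}\rangle)$ satisfies $\mathbb E\|G-G^*\|_{\infty\to1}\le CL^2\vartheta$.

Let $\Gamma^*(l,l')=\mathbf 1\{s(l)=s(l')\}$. As in [4], the optimality of $\widehat\Gamma$ and Grothendieck's inequality give
$$\frac{c_1}4\|\widehat\Gamma-\Gamma^*\|_1\le\Big\langle G^*-\frac{c_1}211^T,\Gamma^*-\widehat\Gamma\Big\rangle\le\langle G^*-G,\Gamma^*-\widehat\Gamma\rangle\le4\|G-G^*\|_{\infty\to1}.$$

Define $t_i^*(j)$ like $t_i(j)$, with $\Gamma^*$ and $\mu$ in place of $\widehat\Gamma$ and $F$. It is at least $c_1^2$ if $s(j)=s(l_i)$, and at most $c_1^2/4$ otherwise. Since $\xi_{l_i}$ is independent of the layers in $\mathcal L$,
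$$\mathbb E|t_i(j)-t_i^*(j)|\le\sqrt\nu\,(C+\mathbb E\Lambda/L)+CL^{-1}\mathbb E\|\widehat\Gamma(j,:)-\Gamma^*(j,:)\|_1.$$
Summing over $j$, the set $\{j:t_i(j)>c_1^2/2\}$ differs from the group of $l_i$ in $\mathcal L$ by at most $CL\vartheta$ elements in expectation. Markov's inequality completes the proof. ∎

**Proof of Theorem 2(a) and (b).** Suppose that $Z_a\in\mathcal O_{p,h}$ are fixed and satisfy
$$\|(I-Z_aZ_a^T)U_a^m\|\le\omega'\quad\text{for all }a,m.\tag{6.9}$$
By (6.7), $Z_1\bar F_lZ_2^T$ is within $C(\omega+\omega')$ of $U_1^mQ_l^2(U_2^m)^T/(\sqrt Kd^2)$ in Frobenius norm. Also, $\operatorname{tr}(Q_l^2Q_{l'}^2)\ge cKd^4$. Hence the conditions of Lemma 1 on the means hold for some constant $c_1\le c_0/4$, once $\omega$ and $\omega'$ are small.

For any matrix $H$, conditioning on $S_{l,2}$ gives
$$\operatorname{Var}\langle H,S_{l,1}S_{l,2}^T\rangle\le2\rho\,\mathbb E\|HS_{l,2}\|_F^2+2\rho\|H^T\bar S_{l,1}\|_F^2\le C(\rho^2h+\rho d^2)\|H\|_F^2.$$
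So Lemma 1 applies with $q=h^2$ and $\nu=C(Kh/N^2+1/N)$.

In case (a), we have $h=p$, $\omega'=0$ and $d^2\sqrt L\ge C_*^2K$. Since $L\le n^2$,
$$\nu'\le C\Big(\frac K{d^2\sqrt L}+\frac1{d\sqrt L}\Big)\le C/C_*.$$

In case (b), we have $h=MK$ and $N\ge C_*K$, so $\nu'\le C/J\le C/C_*$. The $Z_a$ depend only on $\mathcal L'$, and it remains to verify (6.9).

By (6.7), the mean of $\sum_{\mathcal L'}Y_l^{ab}Y_l^{bc}$ has rank $MK$, and its column space is spanned by the $U_a^m$. Its smallest nonzero singular value is at least $cLd^2$. The sum consists of independent matrices $T_j=\xi\zeta^T$, where $\xi$ is a column of $Y_l^{ab}$ and $\zeta^T$ is the matching row of $Y_l^{bc}$. Theorem II of [19] bounds its expected deviation in spectral norm by
$$C\sqrt{v\log n}+C\log n\,\big(\mathbb E\max_j\|T_j-\bar T_j\|^2\big)^{1/2},$$
where $v=\|\sum\mathbb ET_jT_j^T\|\vee\|\sum\mathbb ET_j^TT_j\|$.

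We have $\mathbb E\|\zeta\|^2\le n\rho$ and $\|\mathbb EY_l^{ab}Y_l^{ba}\|\le n\rho+Cd^2$, so $v\le CLn\rho(n\rho+d^2)$. Each of $\|\xi\|^2,\|\zeta\|^2$ is a sum of independent $[0,1]$ variables, so the last factor is at most $C(n\rho+\log n)$. Now substitute $n\rho=Kd$ and $d\sqrt L\ge C_*K\log n$. The expected deviation is at most $CC_*^{-1/2}Ld^2$. Markov's inequality and Wedin's theorem give (6.9) with $\omega'=CC_*^{-1/4}$, with probability at least $1-C_*^{-1/4}$. ∎

**Proof of Theorem 2(c).** The assumption implies $J\ge cC_*(1+nK/L)$. Take $n$ so large that $\omega\le\gamma$. We omit the index $l$ from $S_{l,a}$.

*Step 1: a uniform upper bound on the score.* Let $\mathbf Z\in\mathcal N^3$ and $\|H\|\le n/(C_2K)$. The entries of $Z_aHZ_0^T$ are then bounded by 1. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp\langle H,S_a\rangle\le\exp\big(\langle H,\bar S_a\rangle+2\rho\|H\|_F^2\big).\tag{6.10}$$
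Let $\mathcal E$ be the event in (3.1). Put $\tau=\gamma^2/8$ and $\phi_l=\langle\bar S_1,\bar S_2\rangle_+/(Kd^2)$. Then $\tau J\Phi_l=\langle H,S_2\rangle$ with $H=\tau n(K\kappa)^{-1}S_1\mathbf 1_{\mathcal E}$, and
$$\|H\|\le\gamma n/(8K),\qquad\rho\|H\|_F^2\le\tau^2J/\gamma.$$
For small $\gamma$, the matrix $H'=\tau n(K\kappa)^{-1}\bar S_2$ obeys the same two bounds.

Apply (6.10) to $S_2$, given $S_1$. Next use $e^{\langle H,\bar S_2\rangle}\le1+e^{\langle H',S_1\rangle}$, and apply (6.10) to $S_1$. The result is
$$\mathbb E\exp[\tau J(\Phi_l-\phi_l)]\le2\exp(4\tau^2J/\gamma).$$
Taking maxima over $M$ candidates multiplies this bound by at most $M$. The layers are independent, and there are at most $(3/\gamma)^{MnK}$ tuples. So, with probability at least $1-e^{-L}$, every tuple satisfies
$$\sum_{l\in\mathcal L}\Big[\max_m\Phi_l(\mathbf Z^m)-\max_m\phi_l(\mathbf Z^m)\Big]\le\frac{\gamma L}2+\frac{L\log(2eM)+MnK\log(3/\gamma)}{\tau J}\le\gamma L,\tag{6.11}$$
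provided $C_*$ is large.

*Step 2: the score near the truth.* Let $e_l=\|Q_l\|_F^2/(Kd^2)\in[c,C]$. Let $\mathbf Z$ consist of the net points nearest to $U_a^{s(l)}$, $a=0,1,2$. By (6.7), $\langle S_1,S_2\rangle/(Kd^2)$ has mean within $C\gamma$ of $e_l$. Its variance is at most
$$C(\rho^2K^2+\rho Kd^2)/(K^2d^4)=C/J.$$

We also have $\mathbb E\|S_1\|_F^2\le CKd\kappa$. Apply (6.10) with $H=n(C_2K)^{-1}xy^T$, where $x,y$ range over a $1/4$-net of the unit sphere of size at most $9^K$. This gives $\mathbb E\|S_1\|\le C\kappa$. Thus $\mathbb P(\mathcal E^c)\le C\gamma$, and $\mathbb E(e_l-\Phi_l)_+\le C\gamma$ for large $C_*$.

By Markov's inequality and (6.11), with probability at least $1-C\sqrt\gamma-e^{-L}$ the maximizing tuple satisfies
$$\sum_{l\in\mathcal L}\big[e_l-\max_m\phi_l(\mathbf Z^m)\big]\le2\sqrt\gamma\,L.\tag{6.12}$$

*Step 3: identification of the groups.* By the Cauchy–Schwarz inequality, $\phi_l\le e_l+C\omega$ for every candidate. So (6.12) shows that each group $m$ contains a layer $l$ with $\phi_l(\mathbf Z)\ge e_l-C\sqrt\gamma$ for some selected candidate $\mathbf Z$. For this layer,
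$$\|\bar S_1\|_F^2\ge\|\bar Y_l^{10}\|_F^2-C\sqrt\gamma Kd^2.$$
All singular values of $Q_l^{10}$ are at least $cd$. Hence
$$\|(I-Z_aZ_a^T)U_a^m\|_F^2\le C\sqrt\gamma K,\qquad a=0,1.$$
On the other hand, (6.7) gives $\|Z_1^TU_1^m\|_F^2+\|Z_1^TU_1^{m'}\|_F^2\le(1+C\omega)K$ for $m'\ne m$. Thus the $M$ groups correspond to $M$ distinct candidates. For any layer, $\|\bar S_1\|_F^2$ is at least $cKd^2$ under the candidate of its group, and at most $C\sqrt\gamma Kd^2$ under the others.

The layers $l_1,l_2$ are independent of the selected candidates. Since $\Pi^m_{\alpha\alpha}\le CK^2/n^2$, the statistic in Step 2 of Algorithm 2 has mean $\|\bar S_1\|_F^2-o(Kd^2)$. Its variance is at most $C(\rho^2K^2+\rho Kd^2)=CK^2d^4/J$. Chebyshev's inequality completes the proof, on choosing first $\gamma$ small and then $C_*$ large. ∎

**Proof of Corollary 1.** Split the nodes into $T=\lceil24\log L\rceil$ disjoint sets of size $n'=\lfloor n/T\rfloor$. Given the labels and the pairs $(a_l,B_l)$, the induced networks are independent. Also, $K\le(n')^{2/3}$ and $L\le(n')^{2\tau_0}$.

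Replacing $n$ by $n'$ multiplies $\rho_5$ by at most $CT$, and each other $\rho_j$ by at most $CT^2$. Given balanced labels, the proof of Theorem 2 therefore yields $T$ independent decisions for each pair, each wrong with probability at most $1/4$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-T/8}\le L^{-3}$. A union bound over the pairs finishes the proof. ∎

### 6.4. Proof of the low-degree bound

**Proof of Theorem 3.** We use the bound of Schramm and Wein for binary observations [18, Sections 2.3 and 2.5]. Suppose that the observations are conditionally independent Bernoulli variables with random means $P_e\in[p_0,p_1]$. Then every polynomial of degree at most $D$ satisfies
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\frac{\operatorname{cum}_\alpha^2}{[p_0(1-p_1)]^{|\alpha|}}.\tag{6.13}$$
Here $\alpha$ ranges over sets of observations, and $\operatorname{cum}_\alpha$ is the joint cumulant of $x$ and $(P_e)_{e\in\alpha}$. In [18], $x$ is a function of the means. The general case follows on replacing $x$ by its conditional expectation given the means, which changes neither $\mathbb Efx$ nor the cumulants.

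In Example 2, $p_0(1-p_1)\ge\rho/8$ and $\operatorname{cum}_\emptyset=0$. For an edge $e=(l,\{i,j\})$,
$$P_e=\rho+\frac\rho{2K}\sum_{k=1}^K\chi_{e,k},\qquad\chi_{e,k}=K\,b_{lk}X^{(s(l))}(i,k)X^{(s(l))}(j,k)\in\{\pm1\}.$$
Call two edges adjacent if they share a node or a layer. Let $|\alpha|=t\ge1$.

First, $\operatorname{cum}_\alpha=0$ unless $\alpha$ is connected and involves both layers 1 and 2. Indeed, different components of $\alpha$ depend on disjoint sets of independent variables. Suppose that no component involves both layers. Apply a uniformly random cyclic shift of the group names to the labels and latent rows in the component of layer 1, or to $s(1)$ alone if that layer is absent. This preserves the joint law and all $P_e$, $e\in\alpha$, and it shows that $x$ is independent of them. If one component involves both layers, any other component is independent of $x$ and of the remaining edges. In either case the cumulant vanishes.

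Second, expand $\operatorname{cum}_\alpha$ by multilinearity over the colorings $k:\alpha\to[K]$. Flipping $b_{lk}$, or flipping the entry $(i,k)$ of all $X^{(m)}$, preserves the law and $x$. So a coloring contributes zero unless every color class is *even*, meaning that it meets each node and each layer an even number of times.

Let $r$ be the largest number of nonempty even classes into which $\alpha$ can be partitioned. A nonempty even class has at least four edges, so $r\le t/4$. There are at most $t^t$ partitions of $\alpha$, and a cumulant of $t+1$ variables bounded by 1 is at most $t^{Ct}$. Therefore
$$|\operatorname{cum}_\alpha|\le t^{Ct}(\rho/K)^tK^r.$$

Let $\alpha$ involve $v$ nodes and $\ell$ layers. An even class with $t'$ edges involves at most $t'$ nodes and $t'/2$ layers. Since the $r$ classes together form a connected set,
$$v\le t,\qquad\ell\le t/2,\qquad(t-v)+(t/2-\ell)\ge r-1.$$
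At most $t^{3t}n^vL^{\ell-2}$ sets $\alpha$ have these parameters and involve layers 1 and 2.

Put $w=1\vee(K^2/L)$. Then $K^2/(n\wedge L)\le w$ by A4, and $\rho_{\rm comp}=\rho_5w^{-1/4}$. Up to a factor $t^{Ct}$, these sets contribute to the sum in (6.13) at most
$$\rho^tK^{2r-2t}n^vL^{\ell-2}\le\Big(\frac\rho{\rho_5}\Big)^t\frac{K^2}{L^2}\Big(\frac{K^2}{n\wedge L}\Big)^{r-1}\le\Big(\frac\rho{\rho_5}\Big)^t\frac{K^2}{L^2}\,w^{t/4-1}\le\frac1L\Big(\frac\rho{\rho_{\rm comp}}\Big)^t.$$
There are at most $t^3$ triples $(v,\ell,r)$ for each $t$. Hence, for an absolute constant $C'$, the sum in (6.13) is at most
$$L^{-1}\sum_{t=4}^D\big(D^{C'}\rho/\rho_{\rm comp}\big)^t.$$
This is at most $1/L$ when $\rho\le D^{-C'-1}\rho_{\rm comp}$. ∎
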